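# Beyond the Neural Path Kernel: the Law of the Tangent Kernel at Initialisation under Fixed Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the gates of a deep network are held fixed, and that its weights are centred, i.i.d. and independent of the gates. The mean of the neural tangent kernel is then a multiple of the neural path kernel. Lakshminarayanan and Singh proved this and stated an upper bound on the variance. We describe the fluctuations themselves, for arbitrary gates. Let $d$ be the depth and $m$ the smallest effective number of open gates in a layer.

For weights with a finite fourth moment, we compute the covariance exactly at every depth and width. The earlier bound turns out to fail uniformly in depth, and we give a sharp replacement for $d\le m^2$. For weights with a finite eighth moment, a fixed number of inputs and $d=O(m)$, we determine the Laplace transform of the whole normalised kernel matrix up to an error $O(1/m)$. The approximation uses only the input angles and the layerwise overlaps and effective widths of the gates. No approximation that ignores the weight distribution has a better rate. Under the same moment condition, we give an explicit approximate law for each diagonal entry, valid as $m\to\infty$ throughout the range $d=o(m^2)$.

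## 1 Introduction

Explaining why gradient descent succeeds on deep networks is a central problem in learning theory. A common approach goes through the *neural tangent kernel* (NTK) $K$, the Gram matrix of the gradients of the outputs with respect to the weights [3]. Under gradient flow on the squared loss, the errors obey $\dot e_t=-Ke_t$. At initialisation $K$ is random, so its distribution matters.

Lakshminarayanan and Singh [1] study $K$ when the gates come from a separate network and stay fixed (see also [4]). The gates define the *neural path features* (NPFs), whose Gram matrix $H$ is the *neural path kernel* (NPK). Take depth $d$, width $w$, input dimension $d_{in}$ and weight variance $\sigma^2$. Theorem 4.1 of [1] states that $\mathbb EK=d\sigma^{2(d-1)}H$ and that, for $4d<w^2$,

$$\operatorname{Var}K(s,s')=O\big(d_{in}^2\sigma^{4(d-1)}\max\{d^2w^{2d-3},\,d^3w^{2d-4}\}\big).\tag{1}$$

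**Research Gap I (Size of the fluctuations):** The bound (1) does not involve the gates and comes with no lower bound. What is the true variance?

**Research Gap II (Law of the fluctuations):** Once the variance is large, $H$ no longer describes $K$. What replaces it, and which properties of the gates does it depend on?

Theorem 4.1 below settles the first question for weights with a finite fourth moment. Given a finite eighth moment, it answers the second for the whole matrix, on a fixed number of inputs, when the depth is at most proportional to the effective width. For diagonal entries it reaches depths just below the square of the effective width. All our results concern initialisation.

## 2 Fixed Gates in the Path View

**Notation:** We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. PSD means positive semidefinite.

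### 2.1 Paths and Gates

Let $d\ge2$. We are given non-zero inputs $x_1,\dots,x_n$ and non-zero gate vectors $G_s(l)\in[0,1]^w$, for $s\in[n]$ and $l\in[d-1]$. The network computes

$$z_s(0)=x_s,\qquad z_s(l)=G_s(l)\odot W_lz_s(l-1),\qquad \hat y_s=W_dz_s(d-1)\in\mathbb R.$$

The NPF of $x_s$ has one coordinate for each path, equal to the input at its start times the gates along it. Therefore $H(s,s')=\langle x_s,x_{s'}\rangle\prod_l\langle G_s(l),G_{s'}(l)\rangle$.

### 2.2 The Gate Profile

**Definition 2.1.** With $g_{s,l}=G_s(l)/|G_s(l)|$, put

$$\rho_l(s,s')=\langle g_{s,l},g_{s',l}\rangle,\qquad b_l(s)=\sum_ig_{s,l}(i)^4,\qquad m=\min_{s,l,i}g_{s,l}(i)^{-2}.$$

We call $(\rho_l,b_l)_{l<d}$ the *gate profile*.

Note that $b_l(s)\le1/m$. For $0/1$ gates, $1/b_l(s)$ is the number of open gates and $m$ is the least such number. In that case the profile is determined by the counts of gates that are open for both $s$ and $s'$.

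Let $\hat x_s=x_s/|x_s|$, let $\hat\Sigma$ be the Gram matrix of these unit vectors, and set

$$\hat K(s,s')=\frac{K(s,s')}{d\sigma^{2(d-1)}\sqrt{H(s,s)H(s',s')}}.$$

The mean formula of [1] reads $\mathbb E\hat K=\hat\Sigma\odot\rho_1\odot\dots\odot\rho_{d-1}$.

By homogeneity, $\hat K$ does not change if we take $\sigma=1$, $x_s=\hat x_s$ and $G_s(l)=g_{s,l}$. We do so in all proofs. With $\delta_s(d)=1$ and $\delta_s(l)=g_{s,l}\odot W_{l+1}^\top\delta_s(l+1)$, we then have

$$\hat K(s,s')=\frac1d\sum_{l=1}^d\langle z_s(l-1),z_{s'}(l-1)\rangle\langle\delta_s(l),\delta_{s'}(l)\rangle.\tag{2}$$

## 3 Large-Width Regime: Comparison with Prior Results

The published successor [2, Theorem 5.1] of [1] treats $\pm\sigma$ weights at fixed depth as $w\to\infty$. It gives neither a rate nor a law for the fluctuations.

The closest finite-width results are for ReLU networks. Hanin and Nica [5] find the second moment of a diagonal NTK entry up to constant factors, and ask for an exact description of the statistics at initialisation. Seleznova and Kutyniok [6] obtain precise dispersion asymptotics for Gaussian weights. Expansions in $1/w$ are developed in [7]. In those works the gates are functions of the weights, so their results neither contain ours nor follow from them.

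For depth proportional to width, limit laws are known for norms of masked matrix products [8] and for the forward covariance of shaped or linear networks [9, 10]. These do not determine the law of (2), which couples the forward and backward passes. Work on feature learning in this limit has been announced in [11], and may overlap with the linear Gaussian case of our results.

Several of our tools are borrowed. The transfer matrices below reorganise the four-path counting of [5]. The comparison of a forward and a backward chain follows the duality method for Markov processes [13, Section 4.4]. It is carried out as a Lindeberg exchange, a method applied to network outputs in [12]. Appendix C uses standard Gaussian conditioning. The main additional step is estimate (9), which removes the higher-order overlaps of arbitrary gates at total cost $O(1/m)$.

## 4 Fixed NPF Regime

**Assumption 1 (Independent Initialisation).** *The weights are i.i.d. copies of a variable $\theta$, independent of the gates, with $\mathbb E\theta=0$, $\mathbb E\theta^2=\sigma^2>0$ and $\kappa=\mathbb E\theta^4/\sigma^4<\infty$.*

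We condition on the gates throughout, and write $\kappa_8=\mathbb E\theta^8/\sigma^8$. The theorem uses three objects.

**Definition 4.1 (Transfer matrices).** Fix $s_1,\dots,s_4\in[n]$, and abbreviate $\hat\Sigma_{12}=\hat\Sigma(s_1,s_2)$, $\rho_{12}=\rho_k(s_1,s_2)$, and so on. Put

$$a=\Big(\hat\Sigma_{12}\hat\Sigma_{34},\ \hat\Sigma_{13}\hat\Sigma_{24},\ \hat\Sigma_{14}\hat\Sigma_{23},\ \sum_i\prod_{j=1}^4\hat x_{s_j}(i)\Big)^\top.$$

The $4\times4$ matrix $T_k$ has first three diagonal entries $\rho_{12}\rho_{34}$, $\rho_{13}\rho_{24}$, $\rho_{14}\rho_{23}$. All its other entries equal $c_k=\sum_i\prod_{j=1}^4g_{s_j,k}(i)$. Given $l,l'\in[d]$, let $Q_k=\operatorname{diag}(1,0,0,0)$ for $k\in\{l,l'\}$, and $Q_k=\operatorname{diag}(1,1,1,\kappa-3)$ otherwise.

**Definition 4.2 (Backward chain).** Fix a PSD $n\times n$ matrix $A$ and let $N=2n$. Index $N\times N$ matrices by $\alpha=(s,j)\in[n]\times\{1,2\}$, with $n\times n$ blocks $M^{jj'}$. Define the adjoint maps

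$$S(M)=M+\tfrac1d\operatorname{diag}(0,\,A\odot M^{11}),\qquad S^*(M)=M+\tfrac1d\operatorname{diag}(A\odot M^{22},\,0).$$

For $\alpha=(s,j)$ and $\alpha'=(s',j')$, put $R_l(\alpha,\alpha')=\rho_l(s,s')$ and $r_{\alpha,l}=\sqrt{b_l(s)/2}$. Let $h\in\mathbb R^N$ be the indicator of $j=2$, and start from $B_{d-1}=S^*(hh^\top)$.

Given $B_l$, let $y_\alpha$ be the columns of $B_l^{1/2}$, and draw a fresh $N\times N$ standard Gaussian matrix $\Xi$. Let $B_l'$ be the Gram matrix of the vectors

$$(I+r_{\alpha,l}\Xi)\,y_\alpha\big/\sqrt{1+Nr_{\alpha,l}^2},$$

and set $B_{l-1}=S^*(R_l\odot B_l')$.

**Definition 4.3 (Reference variable).** Fix $s$. Let $m_j=\lfloor1/b_j(s)\rfloor$ for $j<d$, and $m_d=1$. With independent $\gamma_j\sim\chi^2(m_j)$ and $\gamma_j'\sim\chi^2(m_j-1)$, put

$$K_s^\circ=\frac1{d\,m_1\cdots m_{d-1}}\sum_{1\le l\le k\le d}\ \prod_{j<l}\gamma_j\prod_{l\le j<k}\gamma_j'\prod_{k<j\le d}\gamma_j.\tag{3}$$

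**Theorem 4.1 (Main Result).** *Under Assumption 1, the following hold for arbitrary gates.*

*(i) For every depth and width,*

$$\mathbb E\big[\hat K(s_1,s_2)\hat K(s_3,s_4)\big]=\frac1{d^2}\sum_{l,l'=1}^da^\top Q_1T_1Q_2\cdots T_{d-1}Q_d\mathbf 1.\tag{4}$$

*If $\kappa=3$, as for Gaussian weights, and $P_s=\prod_l(1+2b_l(s))$, then*

$$(P_s-1)/6\le\operatorname{Var}\hat K(s,s)\le P_s-1.\tag{5}$$

*For any $\kappa$ and $d\le m^2$, (4) differs from its value at $\kappa=3$ by at most $C_\kappa e^{2d/m}(1/m+d/m^2)$, and every entry satisfies $\operatorname{Var}\hat K(s,s')\le C_\kappa(e^{2d/m}-1)$.*

*(ii) If $\kappa_8<\infty$ and $d\le Lm$, then for every PSD matrix $A$,*

$$\Big|\mathbb Ee^{-\frac12\operatorname{Tr}(A\hat K)}-\mathbb Ee^{-\frac12\operatorname{Tr}(\hat\Sigma B_0^{11})}\Big|\le\frac Cm,$$

*where $C$ depends only on $n$, $L$, $\kappa_8$ and an upper bound on $\operatorname{Tr}A$.*

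*(iii) If $\kappa_8<\infty$, then for every depth and every $s$,*

$$\sup_{\lambda>0}\Big|\mathbb E\big(1+\lambda\hat K(s,s)\big)^{-1/2}-\mathbb E\big(1+\lambda K_s^\circ\big)^{-1/2}\Big|\le C\Big(\frac1{\sqrt m}+\frac d{m^2}\Big),$$

*where $C$ depends only on $\kappa_8$.*

**Remark on Assumption 1:** The gates may be hard or soft, and may come from a random or a pre-trained gating network. They need not be independent across units, layers or inputs. The weights need not be symmetric.

**Remarks on Theorem 4.1:**

1. *The bound (1) is not uniform in depth.* Take $d_{in}=1$, $x_s=1$, Gaussian weights and all gates open. For $d\le w$, (1) asserts that $\operatorname{Var}\hat K=O(1/w)$, whereas (5) gives $\operatorname{Var}\hat K\ge(d-1)/(3w)$. So the constant in (1) must depend on $d$. When all $b_l(s)=1/m$, $d\to\infty$ and $d=o(m^2)$, part (i) shows that $e^{2d/m}-1$ is the true order for every weight distribution.

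2. *The gate profile suffices.* The chain $B$ involves neither $w$, nor the law of $\theta$, nor the overlaps of three or four inputs. The laws of $\hat K$ are tight, because $\mathbb E\operatorname{Tr}\hat K=n$, and Laplace transforms determine laws on the PSD cone. So, under the conditions of (ii) and as $m\to\infty$, networks with the same $\hat\Sigma$ and profile have asymptotically the same kernel law.

3. *The NPK does not suffice.* Take two orthogonal unit inputs, Gaussian weights and $m$ open gates per layer for each input. Then $H=m^{d-1}I$, whether the two sets of open gates are disjoint or identical. If they are disjoint, $\hat K(1,2)=0$. If they are identical, (4) gives
$$\operatorname{Var}\hat K(1,2)\ge \frac1{d^2}\sum_{l,l'}\frac{\min(l,l')-1}m\ge\frac{d-1}{4m}.$$

4. *The rate in (ii) is optimal.* Take $d=2$, $n=d_{in}=1$ and $m$ open gates. Then $\hat K=1$ for $\pm\sigma$ weights, and $\hat K\sim\chi^2(2m)/(2m)$ for Gaussian weights. At $A=1$, the two Laplace transforms differ by $(1+o(1))e^{-1/2}/(8m)$.

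5. *Part (iii) holds at every scale.* Let $T$ be an independent variable with $\mathbb P(T\ge y)=(1+y)^{-1/2}$ for $y\ge0$. Then (iii) bounds the Kolmogorov distance between $\hat K(s,s)/T$ and $K_s^\circ/T$. It therefore remains informative when $\hat K(s,s)$ is exponentially small.

### 4.1 Limits at Proportional Depth

**Corollary 4.1.** *Consider networks satisfying Assumption 1, with $n$ and $\hat\Sigma$ fixed, $\kappa_8$ bounded, $d\to\infty$ and $d\le Lm$. Suppose that $\sum_{l\le td}b_l(s)\to\beta(t)$ for all $s$ and all $t\in[0,1]$.*

*(a) Each $\hat K(s,s)$ converges in law to*

$$\mathcal K=\int_0^1X_t\left[\frac{X_1'}{X_t'}+\zeta^2\int_t^1\frac{X_u'}{X_t'}\,\frac{X_1}{X_u}\,d\beta(u)\right]dt.$$

*Here $X_t=e^{\sqrt2\,\omega(\beta(t))-\beta(t)}$ and $X_t'=e^{\sqrt2\,\omega'(\beta(t))-2\beta(t)}$. The standard Brownian motions $\omega,\omega'$ and the standard normal variable $\zeta$ are independent.*

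*(b) Suppose that $\rho_l(s,s')\le1-\eta$ for a fixed $\eta>0$, all $l$ and all $s\ne s'$. Then $\hat K$ converges in law to $\operatorname{diag}(\mathcal K_1,\dots,\mathcal K_n)$, where the $\mathcal K_s$ are independent copies of $\mathcal K$.*

*(c) Suppose instead that $\sum_{l\le td}(1-\rho_l(s,s'))\to J_{ss'}(t)$ for all $s,s',t$, with $J$ finite and continuous. Then $\hat K$ converges in law, to a limit that depends only on $(\hat\Sigma,\beta,J)$.*

### 4.2 Role of Depth

It is argued informally in [1] that depth first improves the kernel and later degrades it. Corollary 4.1(b) makes this precise for separated gates. The condition number of $\hat K$ converges in law to $\max_s\mathcal K_s/\min_s\mathcal K_s$. This limit equals $1$ if $\beta(1)=0$. If $\beta(1)>0$ and $n\ge2$, it exceeds $1$ almost surely, because $\mathcal K$ then has no atoms.

At still greater depth, the typical size of a diagonal entry falls far below its mean.

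**Corollary 4.2.** *Under Assumption 1 with $\kappa_8$ bounded, suppose that $\beta=\sum_lb_l(s)\to\infty$ and $d/m^2\to0$. Then*

$$\frac{\log\hat K(s,s)+\beta}{\sqrt{2\beta}}\ \Rightarrow\ \mathcal N(0,1).$$

We do not determine the joint law of the entries when $d/m\to\infty$.

## A Proof of Theorem 4.1(i)

**The formula.** Let $t_1,t_2,t_3$ be the four-index tensors that indicate the pairings $12|34$, $13|24$ and $14|23$. Let $t_4$ indicate that all four indices are equal. Since the weights are independent and centred,

$$\mathbb EW_k^{\otimes4}=t_1t_1^\top+t_2t_2^\top+t_3t_3^\top+(\kappa-3)t_4t_4^\top.$$

The $l$-th term of (2) is obtained from $\hat y_s\hat y_{s'}$ by replacing $W_l\otimes W_l$ with $\sum_{ij}E_{ij}\otimes E_{ij}$, where the $E_{ij}$ are matrix units. This sum equals $\mathbb E[W_l\otimes W_l]$. So in the product of the $l$-th and $l'$-th terms, a layer $k\in\{l,l'\}$ has expectation $t_1t_1^\top$.

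Contracting $t_j$ and $t_{j'}$ through the four gate vectors of layer $k$ gives $T_k(j,j')$. Contracting with the inputs gives $a$, and contracting with the scalar output gives $\mathbf 1$. This proves (4).

**The case $\kappa=3$.** The fourth coordinate drops out. For a diagonal entry, $a=\mathbf 1$ and $T_k=(1-b_k)I+b_k\mathbf 1\mathbf 1^\top$ on $\mathbb R^3$. For $l\le l'$, the summand in (4) is therefore

$$\prod_{k\notin[l,l')}(1+2b_k)\cdot\Big[\tfrac13\prod_{l\le k<l'}(1+2b_k)+\tfrac23\prod_{l\le k<l'}(1-b_k)\Big].$$

This lies between $P_s/3$ and $P_s$. The bracket is a diagonal entry of a product of non-negative matrices with unit diagonal, so it is at least $1$.

Each $k$ lies outside $[\min(l,l'),\max(l,l'))$ for at least half of the pairs $(l,l')$. Hence the variance is at least $\sum_kb_k\ge\frac12\log P_s$, and it is also at least $P_s/3-1$. The first bound for $P_s\le6$ and the second for $P_s\ge6$ give (5).

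For general indices, expand (4) over sequences of coordinates. The constant sequence $1$ gives the product of the means. Each other sequence is bounded in absolute value by its contribution when $a=\mathbf 1$, all overlaps equal $1$ and $c_k=1/m$. So the covariance is at most $(1+2/m)^{d-1}-1$ in absolute value.

**General $\kappa$.** Put $\kappa'=|\kappa-3|$. We may assume $m\ge4\kappa'$, since otherwise $d\le m^2$ is bounded and the claims are immediate.

Consider the row vector $a^\top Q_1T_1\cdots Q_k$. Let $u_k$ be the $\ell^1$ norm of its first three coordinates, and $v_k$ the absolute value of the fourth. Then $u_1\le3$, $v_1\le\kappa'$ and

$$u_{k+1}\le(1+2/m)u_k+3v_k/m,\qquad v_{k+1}\le\kappa'(u_k+v_k)/m.$$

Thus $u_k+4v_k/m$ grows by a factor of at most $1+2/m+4\kappa'/m^2$ per step. For $k\le d\le m^2$ this gives $u_k\le C_\kappa(1+2/m)^k$. The second recursion then gives $v_k\le C_\kappa(1+2/m)^k/m$ for $k\ge2$.

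Let $\epsilon_k$ be the $\ell^1$ distance of the first three coordinates from their values at $\kappa=3$. Then $\epsilon_1=0$ and $\epsilon_{k+1}\le(1+2/m)\epsilon_k+3v_k/m$. Hence

$$\epsilon_d+v_d\le C_\kappa e^{2d/m}(1/m+d/m^2).$$

The right side is at most $C_\kappa'(e^{2d/m}-1)$, so the variance bound follows as well. ∎

## B Proof of Theorem 4.1(ii)

Constants depend on $n,L,\kappa_8$ and $\operatorname{Tr}A$. We often use $1/m\le L/d$. Write $\psi(\Gamma,B)=e^{-\operatorname{Tr}(\Gamma B)/2}$. We need three standard facts.

* **(F1)** Independent centred variables satisfy $\|\sum_i\eta_i\|_p^2\le C_p\sum_i\|\eta_i\|_p^2$ for $p\ge2$ (Marcinkiewicz–Zygmund). Consequently, a PSD quadratic form $\xi$ in independent Gaussians and copies of $\theta$ has $\|\xi\|_4\le C\,\mathbb E\xi$, since it is a sum of squares of linear forms.
* **(F2)** For independent standardised $\eta_k$ and symmetric $M$, we have $\operatorname{Var}(\eta^\top M\eta)=2\operatorname{Tr}M^2+\sum_k(\mathbb E\eta_k^4-3)M_{kk}^2$.
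* **(F3)** If $X\ge0$ has mean $\mu$ and variance $v$, Taylor's theorem gives
$$|\mathbb Ee^{-X/2}-e^{-\mu/2}(1+v/8)|\le|\mathbb E(X-\mu)^3|+\mathbb E(X-\mu)^4.$$

### B.1 A Forward Chain for the Kernel

Let $V_{l,s}$ be centred Gaussian matrices with the shape of $W_l$, independent of the weights. The vectors $(V_{l,s}(i,j))_{s\in[n]}$ are independent over $(l,i,j)$ and have covariance $A/d$. Define $u_s(0)=0$ and

$$u_s(l)=g_{s,l}\odot\big(W_lu_s(l-1)+V_{l,s}z_s(l-1)\big),$$

$$Y=\sum_s\big(W_du_s(d-1)+V_{d,s}z_s(d-1)\big).$$

Unrolling gives $Y=\sum_{s,l}\langle\delta_s(l),V_{l,s}z_s(l-1)\rangle$. By (2), given the weights, $Y$ is centred Gaussian with variance $\operatorname{Tr}(A\hat K)$. Hence

$$\mathbb Ee^{-\operatorname{Tr}(A\hat K)/2}=\mathbb E\cos Y.\tag{6}$$

Let $\Gamma_l$ be the Gram matrix of the $N$ vectors $z_1(l),\dots,z_n(l),u_1(l),\dots,u_n(l)$. Let $Z_j(l)\in\mathbb R^N$ collect their $j$-th coordinates. Then $\Gamma_0=\operatorname{diag}(\hat\Sigma,0)$. Put $\tilde\Gamma_l=S(\Gamma_{l-1})$.

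Given the earlier layers, the pre-activations $q_i\in\mathbb R^N$ of layer $l$ are i.i.d. and centred, with covariance $\tilde\Gamma_l$. Each is the sum of $\sum_jW_l(i,j)Z_j(l-1)$ and an independent Gaussian vector. Write $g_\alpha=g_{s,l}$ for $\alpha=(s,j)$, and $D_i=\operatorname{diag}_\alpha g_\alpha(i)$. Then

$$\Gamma_l=\sum_iD_iq_iq_i^\top D_i,\qquad\mathbb E[\Gamma_l\mid\text{earlier layers}]=R_l\odot\tilde\Gamma_l.$$

The numbers $p_i=\sum_sg_{s,l}(i)^2$ satisfy $\|D_i\|_{op}^2\le p_i\le n/m$ and $\sum_ip_i=n$. We take the chain $B$ independent of the network.

### B.2 Moment Bounds

By (F1), each centred entry of $\Gamma_l$ has conditional $L^4$ norm at most $Cm^{-1/2}\operatorname{Tr}\tilde\Gamma_l$. Since $r_\alpha\le m^{-1/2}$, each centred entry of $B_l'$ has conditional $L^4$ norm at most $Cm^{-1/2}\operatorname{Tr}B_l$. Moreover,

$$\mathbb E[B_l'(\alpha,\alpha')\mid B_l]=\chi_{\alpha\alpha'}B_l(\alpha,\alpha'),\qquad\chi_{\alpha\alpha'}=\frac{1+Nr_\alpha r_{\alpha'}}{\sqrt{(1+Nr_\alpha^2)(1+Nr_{\alpha'}^2)}}\in[0,1].$$

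Put $\Delta_{\alpha\alpha'}=|g_\alpha-g_{\alpha'}|$, so that $\Delta_{\alpha\alpha'}^2=2(1-R_l(\alpha,\alpha'))$. Write $b_\alpha=b_l(s)$. As $\sqrt{b_\alpha}=|g_\alpha\odot g_\alpha|$, we have

$$|\sqrt{b_\alpha}-\sqrt{b_{\alpha'}}|\le2m^{-1/2}\Delta_{\alpha\alpha'},\qquad1-\chi_{\alpha\alpha'}\le C(r_\alpha-r_{\alpha'})^2\le C\Delta_{\alpha\alpha'}^2/m.\tag{7}$$

The traces of $\Gamma_l$ and $B_l'$ have conditional means $\operatorname{Tr}\tilde\Gamma_l$ and $\operatorname{Tr}B_l$. The maps $S$ and $S^*$ multiply the trace of a PSD matrix by at most $1+C/d$. So the fourth moment of each trace grows by a factor of at most $1+C/d$ per layer. It follows that, for all $l$,

$$\mathbb E(\operatorname{Tr}\tilde\Gamma_l)^4+\mathbb E(\operatorname{Tr}B_l)^4\le C.$$

For $l\ge1$ we also get $\mathbb E\sum_j|Z_j(l)|^4\le C\sum_jp_j^2\le C/m$. For $l=0$ this sum is at most $n^2$.

Now fix an entry $e=(\alpha,\alpha')$. Splitting it into conditional mean and fluctuation gives

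$$\|\tilde\Gamma_{l+1}(e)\|_2^2\le R_l(e)^2\|\tilde\Gamma_l(e)\|_2^2+\frac Cd,\qquad\|B_{l-1}(e)\|_2^2\le R_l(e)^2\|B_l(e)\|_2^2+\frac Cd.\tag{8}$$

Sum (8) over $l$ and use $1-R\le1-R^2$. The sums telescope, and we obtain

$$\sum_{l=1}^{d-1}\mathcal D_l\le C,\qquad\text{where}\quad\mathcal D_l=\sum_e(1-R_l(e))\big(\|\tilde\Gamma_l(e)\|_2^2+\|B_l(e)\|_2^2\big).\tag{9}$$

In words, an entry linking two inputs is small in most layers where their gates differ.

### B.3 The Output Layer

Let $U=\sum_su_s(d-1)$ and $\varphi(t)=\mathbb Ee^{it\theta}$. Given the earlier layers, $Y$ is $W_dU$ plus an independent Gaussian of variance $h^\top\tilde\Gamma_dh-|U|^2$. Also $\psi(\Gamma_{d-1},B_{d-1})=e^{-h^\top\tilde\Gamma_dh/2}$. So it suffices to compare $\operatorname{Re}\prod_j\varphi(U_j)$ with $e^{-|U|^2/2}$.

The difference $\varphi(t)-e^{-t^2/2}$ is $O(|t|^3)$, and it equals $-i\,\mathbb E\theta^3\,t^3/6+O(t^4)$. Exchange the factors $\varphi(U_j)$ for $e^{-U_j^2/2}$ one at a time. At each exchange, the product of the other factors has modulus at most $1$. Its imaginary part is at most $C\sum_k|U_k|^3$, because it lies within that distance of a real product. Therefore

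$$\Big|\operatorname{Re}\prod_j\varphi(U_j)-e^{-|U|^2/2}\Big|\le C\sum_jU_j^4+C\Big(\sum_j|U_j|^3\Big)^2.$$

Since $\|U_j\|_6\le C\sqrt{p_j}$, the right side has mean at most $C/m$. With (6), this gives

$$\big|\mathbb Ee^{-\operatorname{Tr}(A\hat K)/2}-\mathbb E\psi(\Gamma_{d-1},B_{d-1})\big|\le C/m.\tag{10}$$

### B.4 Exchanging One Layer

Fix $l\in[d-1]$. Condition on $B=B_l$ and on the layers before $l$, and drop the index $l$. We compare

$$X=\operatorname{Tr}(\Gamma_lB_l)=\sum_iq_i^\top D_iBD_iq_i\qquad\text{with}\qquad X'=\operatorname{Tr}(\Gamma_{l-1}B_{l-1})=\operatorname{Tr}\big((R\odot\tilde\Gamma)B'\big).$$

Let $\mu,\mu'$ be their means and $v,v'$ their variances. Put $\Omega=(1+\operatorname{Tr}\tilde\Gamma)(1+\operatorname{Tr}B)$. By independence, $\mathbb E\Omega^4\le C$.

**Higher moments.** The terms of $X$ are independent, with $L^4$ norms at most $Cp_i\Omega$. The variable $X'-\mu'$ is the sum of a linear form in $\Xi$ and a centred quadratic form in $\Xi$. Their $L^4$ norms are $O(\Omega/\sqrt m)$ and $O(\Omega/m)$. The linear form has third moment zero. So for both $X$ and $X'$, the variance is $O(\Omega^2/m)$ and the error in (F3) is $O(\Omega^4/m^2)$.

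**Means.** We have $\mu=\operatorname{Tr}((R\odot\tilde\Gamma)B)$. By (7),

$$|\mu-\mu'|\le\frac Cm\sum_e\Delta_e^2|\tilde\Gamma(e)B(e)|.$$

The right side has expectation at most $C\mathcal D_l/m$, and it is also $O(\Omega/m)$.

**Variances.** For indices $\alpha_1,\dots,\alpha_4$, write $B_{12}=B(\alpha_1,\alpha_2)$, and so on. Define the cycle product $\Pi=B_{12}\tilde\Gamma_{23}B_{34}\tilde\Gamma_{41}$. By (F2),

$$v=2\sum_{\alpha_1,\dots,\alpha_4}c\,\Pi+O\Big(\frac{(\operatorname{Tr}B)^2}m\sum_j|Z_j(l-1)|^4\Big),\qquad c=\sum_i\prod_{k=1}^4g_{\alpha_k}(i).$$

The error term has expectation $O(m^{-2})$ for $l\ge2$, and $O(m^{-1})$ for $l=1$.

Up to factors $1+O(1/m)$ in its summands, the linear part of $X'$ is

$$2\sum_{\alpha,\alpha'}(R\odot\tilde\Gamma)(\alpha,\alpha')\,r_{\alpha'}\,y_\alpha^\top\Xi y_{\alpha'}.$$

It is orthogonal to the quadratic part. Compute its variance and symmetrise under $1\leftrightarrow4$, $2\leftrightarrow3$, which preserves $\Pi$. This gives

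$$v'=2\sum_{\alpha_1,\dots,\alpha_4}c'\,\Pi+O(\Omega^2/m^2),\qquad c'=\tfrac12\big(\sqrt{b_{\alpha_1}b_{\alpha_2}}+\sqrt{b_{\alpha_3}b_{\alpha_4}}\big)R_{23}R_{41}.$$

Let $\bar b=\frac14\sum_kb_{\alpha_k}$, and let $\Delta_*$ be the diameter of $\{g_{\alpha_1},\dots,g_{\alpha_4}\}$. The polynomial $t_1t_2t_3t_4-\frac14\sum_kt_k^4$ vanishes, with its gradient, when the $t_k$ are equal. On $[0,m^{-1/2}]^4$ it is therefore bounded by $Cm^{-1}\sum_{k,k'}(t_k-t_{k'})^2$. Summing over the units gives $|c-\bar b|\le C\Delta_*^2/m$. By (7) and $1-R_{23}R_{41}\le\Delta_*^2$, we also have $|c'-\bar b|\le C\Delta_*^2/m$.

Consider the lengths $\Delta_e$ of the four edges $12,23,34,41$ of the cycle. By the triangle inequality, the longest is at most three times the second longest, and $\Delta_*$ is at most twice the longest. So $\Delta_*^2\le12\Delta_e\Delta_{e'}$ for two different edges $e,e'$ of the cycle.

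Since $B$ and $\tilde\Gamma$ are independent, Cauchy–Schwarz bounds $\mathbb E|\Pi|$ by the product of the $L^2$ norms of its four factors. Pair $\Delta_e$ and $\Delta_{e'}$ with the factors on those two edges, and bound the other two factors by $C$. This gives $|c-c'|\,\mathbb E|\Pi|\le C\mathcal D_l/m$.

**Conclusion.** Combining these estimates through (F3),

$$\big|\mathbb E\psi(\Gamma_l,B_l)-\mathbb E\psi(\Gamma_{l-1},B_{l-1})\big|\le C\Big(\frac{\mathcal D_l}m+\frac1{m^2}+\frac{\mathbb 1_{l=1}}m\Big).$$

By (9) and $d\le Lm$, the sum over $l$ is at most $C/m$. Finally, $\psi(\Gamma_0,B_0)=e^{-\operatorname{Tr}(\hat\Sigma B_0^{11})/2}$. Together with (10), this proves (ii). ∎

## C Proof of Theorem 4.1(iii)

Constants now depend only on $\kappa_8$. We take $n=1$, and note that $m_l\ge m/2$ and $|b_l-1/m_l|\le4/m^2$ for $l<d$.

**Lemma C.1.** *For Gaussian weights and $0/1$ gates with $m_l$ gates open in layer $l$, $\hat K$ has the law of $K^\circ$.*

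*Proof.* Delete the closed units, and leave the gates unnormalised in this proof. Put $z(d)=\hat y$. The ratios $\gamma_l=|z(l)|^2/|z(l-1)|^2$ are independent $\chi^2(m_l)$ variables. Given all the vectors $z(l)$,

$$W_{l+1}=z(l+1)z(l)^\top/|z(l)|^2+\tilde W_{l+1}P_l,$$

where $P_l$ projects onto $z(l)^\perp$ and the $\tilde W_{l+1}$ are independent standard Gaussian matrices. Since $\langle z(l+1),\delta(l+1)\rangle=\hat y$, we get

$$|\delta(l)|^2=\hat y^2/|z(l)|^2+\gamma_l'\,|\delta(l+1)|^2.$$

Here $\gamma_l'\sim\chi^2(m_l-1)$ is independent of the $z$'s and of the later $\gamma_j'$. Unrolling this recursion in $K=\sum_l|z(l-1)|^2|\delta(l)|^2$ gives (3). ∎

The next lemma replaces (F3) by a bound that is free of scale.

**Lemma C.2.** *Let $\xi_i\ge0$ be i.i.d. with mean $\mu$ and $\mathbb E\xi_i^3\le C\mu^3$. Let $0\le p_i\le2/m$ with $\sum_ip_i=1$, and put $X=\sum_ip_i\xi_i$. Uniformly in $\mu$,*

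$$\mathbb Ee^{-X/2}=e^{-\mu/2}\big(1+\tfrac18\operatorname{Var}X\big)+O(m^{-2}),\qquad\mathbb E\Big[e^{-X/2}\sum_ip_i^2\xi_i^2\Big]=O(m^{-1}).$$

*Proof.* There is a constant $c>0$ such that, whenever $0\le t\mu\le c$,

$$\log\mathbb Ee^{-t\xi/2}=-t\mu/2+t^2\operatorname{Var}\xi/8+O(t^3\mu^3)\le-t\mu/4.$$

Suppose first that $\mu\le cm/2$. Then $\mathbb Ee^{-X/2}=e^{-\mu/2+\epsilon}$, where

$$\epsilon=\operatorname{Var}X/8+O(\mu^3/m^2),\qquad0\le\epsilon\le\min(\mu/4,\ C\mu^2/m).$$

The error in the first claim is thus at most $Ce^{-\mu/4}(\mu^3+\mu^4)/m^2\le C/m^2$. By independence, the $i$-th term in the second claim is at most $Cp_i^2\mu^2e^{-(\mu-c)/4}$. These terms sum to $O(1/m)$.

Suppose next that $\mu>cm/2$. Scaling $X/2$ down until its mean is $cm/4$ shows that $\mathbb Ee^{-X/4}\le e^{-cm/16}$. Both claims follow, since $X^2e^{-X/2}\le Ce^{-X/4}$ and $e^{-\mu/2}(1+C\mu^2/m)\le C/m^2$. ∎

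**The last two layers.** Use the construction of B.1 with $A=1$. Then $\mathbb E(1+\lambda\hat K)^{-1/2}=\mathbb Ee^{-\lambda Y^2/2}$. Given the layers up to $d-2$,

$$Y=\sum_jg_{d-1}(j)\eta_j,\qquad\eta_j=W_d(j)q_j(2)+V_d(j)q_j(1).$$

The $\eta_j$ are i.i.d. and centred, with variance $\nu=h^\top S(S(\Gamma_{d-2}))h$. By (F1), $\mathbb E|\eta_j|^3\le C\nu^{3/2}$.

The Berry–Esseen theorem puts $Y$ within Kolmogorov distance $C\sum_jg_{d-1}(j)^3\le C/\sqrt m$ of $\mathcal N(0,\nu)$. The function $e^{-\lambda y^2/2}$ has total variation $2$. So, uniformly in $\lambda$,

$$\mathbb E(1+\lambda\hat K)^{-1/2}=\mathbb E\psi(\Gamma_{d-2},B_{d-2})+O(m^{-1/2}),\qquad B_{d-2}=\lambda\zeta^2S^*(S^*(hh^\top)),$$

where $\zeta$ is an independent standard normal variable.

**The other layers.** In this proof we continue $B$ backwards by a different rule:

$$B_{l-1}=S^*\Big(\frac1{m_l}\sum_{i\le m_l}y_iy_i^\top\Big),\qquad y_i\ \text{i.i.d. }\mathcal N(0,B_l).$$

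Condition as in B.4. Then

$$X=\sum_ig_l(i)^2\,q_i^\top B_lq_i,\qquad X'=\frac1{m_l}\sum_iy_i^\top\tilde\Gamma_ly_i.$$

Both have mean $\mu=\operatorname{Tr}(B_l\tilde\Gamma_l)$, and both satisfy Lemma C.2 by (F1). Put $\pi_j=Z_j(l-1)^\top B_lZ_j(l-1)$. By (F2),

$$\operatorname{Var}X=b_l\Big(2\operatorname{Tr}\big[(B_l\tilde\Gamma_l)^2\big]+(\kappa-3)\sum_j\pi_j^2\Big),\qquad\operatorname{Var}X'=\frac2{m_l}\operatorname{Tr}\big[(B_l\tilde\Gamma_l)^2\big].$$

Now $\operatorname{Tr}[(B_l\tilde\Gamma_l)^2]\le\mu^2$ and $\sum_j\pi_j\le\mu$. The first claim of Lemma C.2 therefore gives

$$\big|\mathbb E\psi(\Gamma_l,B_l)-\mathbb E\psi(\Gamma_{l-1},B_{l-1})\big|\le\frac C{m^2}+\frac Cm\,\mathbb E\Big[e^{-\frac12\sum_j\pi_j}\sum_j\pi_j^2\Big].$$

The last expectation is bounded for $l=1$. For $l\ge2$ it is $O(1/m)$, by the second claim of Lemma C.2 applied to layer $l-1$, which is independent of $B_l$. Summing over $l$,

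$$\mathbb E(1+\lambda\hat K)^{-1/2}=\mathbb E\psi(\Gamma_0,B_0)+O(m^{-1/2}+d/m^2).$$

The same argument applies to the network of Lemma C.1, with the same $\Gamma_0$ and the same chain $B$. Subtracting the two estimates proves (iii). ∎

## D Proofs of the Corollaries

We use the following standard expansions for large $k$. The variable $\log(\chi^2(k)/k)$ has mean $-1/k+O(k^{-2})$, and $\log(\chi^2(k-1)/k)$ has mean $-2/k+O(k^{-2})$. Both have variance $2/k+O(k^{-2})$ and fourth central moment $O(k^{-2})$.

**Corollary 4.1(a).** By Donsker's theorem for triangular arrays, the products $\prod_{j\le td}(\gamma_j/m_j)$ and $\prod_{j\le td}(\gamma_j'/m_j)$, taken over $j<d$, converge jointly in law to $X$ and $X'$ in the uniform topology. Write $\gamma_d=\zeta^2$.

The terms $k=d$ of (3) form a Riemann sum for the first part of $\mathcal K$. The terms $k<d$ carry an extra factor $\gamma_d/m_k$, and form a Riemann–Stieltjes sum for the second part. So $K_s^\circ\Rightarrow\mathcal K$.

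The transform in (iii) determines the law of a variable $x\ge0$. Indeed, it determines the law of the symmetric variable $\zeta\sqrt x$, whose characteristic function gives the Laplace transform of $x$. Tightness and (iii) now prove (a). ∎

**Corollary 4.1(b).** Form a second network of width $nw$, in which each input uses its own block of units with its original gates. Its kernel is diagonal. The diagonal entries are independent and have the same marginal laws as before. Its profile has the same $b_l$, with $\rho_l=I$.

Run B.4 with $\Gamma$ from the first network and $B$ from the second. Call an entry *crossed* if its indices belong to different inputs. Let $\epsilon_l$ be the largest $L^2$ norm of a crossed entry of $\tilde\Gamma_l$. By (8),

$$\epsilon_l^2\le C(1-\eta)^{2l-2}+C/(\eta d).$$

For $l\le d-2$, the crossed entries of $B_l$ vanish, so $\mu=\mu'$. Cycles within a single input have $c=c'$. Every other cycle with $\Pi\neq0$ contains a crossed entry of $\tilde\Gamma_l$, and has $|c-c'|\le1/m$. For $l=d-1$, we have $\mathbb E|\mu-\mu'|\le C\epsilon_{d-1}$, and both variances have mean $O(1/m)$.

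By (10) for the first network and (ii) for the second, their Laplace transforms differ by at most

$$C\Big(\epsilon_{d-1}+\frac1m\sum_l\epsilon_l+\frac1m\Big)\longrightarrow0.$$

Now apply (a). ∎

**Corollary 4.1(c).** Monotone functions that converge to a continuous limit do so uniformly. Hence $\max_{l,e}(1-R_l(e))\to0$, and every coefficient $c$ or $c'$ in B.4 equals $b_l(1)+o(1/m)$.

Take $\Gamma$ from one member of the sequence and $B$ from another. Index both by $t=l/d$, each with its own $d$, and let $o(1)$ refer to both members tending to infinity. Extend $J$ to $N\times N$ matrices as we did for $\rho_l$. For an interval $[t,t']$, let $\bar\beta$ and $\bar J$ be the increments of $\beta$ and $J$. Put $\epsilon=t'-t+\bar\beta+\sum_e\bar J(e)$, and assume $\epsilon\le1$.

The conditional means and variances in B.2 give, uniformly for $u\in[t,t']$ and for every entry $e$,

$$\|\Gamma_u(e)-\Gamma_t(e)\|_2+\|B_u(e)-B_{t'}(e)\|_2\le C\sqrt\epsilon+o(1).\tag{11}$$

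Sum the one-layer expansions of B.4 over the interval, first for $\Gamma$ with $B_{t'}$ held fixed, and then for $B$ with $\Gamma_t$ held fixed. In each summand, replace the moving argument by its starting value. The coefficients have total size $O(\epsilon)+o(1)$. The summands are Lipschitz in the moving argument, with a constant that is quadratic in its trace and cubic in the other trace. By (11) and the fourth moment bounds, the replacement costs $O(\epsilon^{3/2})+o(1)$.

Up to this error, both $\mathbb E\psi(\Gamma_{t'},B_{t'})-\mathbb E\psi(\Gamma_t,B_{t'})$ and $\mathbb E\psi(\Gamma_t,B_t)-\mathbb E\psi(\Gamma_t,B_{t'})$ equal

$$\mathbb E\Big[\psi(\Gamma,B)\Big(\tfrac{\bar\beta}4\operatorname{Tr}\big[(\Gamma B)^2\big]+\tfrac12\operatorname{Tr}\big[(\bar J\odot\Gamma)B\big]-\tfrac{t'-t}2\operatorname{Tr}\big[(A\odot\Gamma^{11})B^{22}\big]\Big)\Big],$$

evaluated at $(\Gamma,B)=(\Gamma_t,B_{t'})$. Subtract the two, and sum over finer and finer partitions of $[0,1]$. This gives $\mathbb E\psi(\Gamma_1,B_1)-\mathbb E\psi(\Gamma_0,B_0)\to0$.

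By (10) and (ii), these two terms are the Laplace transforms of the two members, up to $o(1)$. So the transforms form a Cauchy sequence, and tightness gives convergence in law. Interleaving two sequences shows that the limit depends only on $(\hat\Sigma,\beta,J)$. ∎

**Corollary 4.2.** The hypotheses give $m\to\infty$ and $\sum_{j<d}1/m_j=\beta+o(1)$. Let $F=\gamma_d\prod_{j<d}(\gamma_j/m_j)$. Lyapunov's central limit theorem gives $(\log F+\beta)/\sqrt{2\beta}\Rightarrow\mathcal N(0,1)$. We show that $\log(K_s^\circ/F)=o_{\mathbb P}(\sqrt\beta)$.

For the lower bound, work in the network of Lemma C.1. Each $\zeta_l=\hat y/(|z(l-1)||\delta(l)|)$ is standard normal, because $W_l$ is independent of $z(l-1)$ and $\delta(l)$. By Jensen's inequality,

$$\frac{K_s^\circ}F=\frac1d\sum_l\zeta_l^{-2}\ge\Big(\frac1d\sum_l\zeta_l^2\Big)^{-1},$$

and the average on the right has mean $1$.

For the upper bound, (3) gives

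$$\frac{K_s^\circ}F\le e^M\sum_{k\le d}\gamma_k^{-1},\qquad M=\max_{l\le k}\sum_{l\le j<k}\log\frac{\gamma_j'}{\gamma_j}.$$

Here $\sum_k\gamma_k^{-1}=O_{\mathbb P}(\beta)$. Use the clock $t=\beta^{-1}\sum_{j<k}1/m_j$. The partial sums of $\log(\gamma_j'/\gamma_j)$, divided by $\sqrt\beta$, equal $-t\sqrt\beta+o(1)$ plus a process that converges to twice a Brownian motion.

Fix $\epsilon>0$. With probability tending to $1$, all increments over clock intervals longer than $\epsilon$ are negative. Increments over shorter intervals are at most $o(1)$ plus the modulus of continuity of that process at scale $\epsilon$. Letting $\epsilon\to0$ gives $M=o_{\mathbb P}(\sqrt\beta)$.

So $K_s^\circ$ has the stated limit, and so does $K_s^\circ/T$, with $T$ as in Remark 5. Part (iii) transfers the limit to $\hat K(s,s)/T$. Since $\log T/\sqrt\beta\to0$ in probability, it holds for $\hat K(s,s)$. ∎
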